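# When Is the Group Penalty Needed? A Localization Transition for Surplus Loadings in Approximate Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the loadings of principal components extracted beyond the true number of factors. The factors are strong and $N/T\to c\in(0,\infty)$. The errors are separable, with stationary serial correlation, nonnegative cross-sectional correlation of finite range, and bounded i.i.d. scales. Under moment conditions, we find an explicit critical ratio $c_*$. If $c>c_*$, the surplus loadings are uniformly at most $N^{-1/2+o(1)}$. If neighboring errors are correlated and the scale distribution is Hölder continuous with a polynomial upper tail, then $c_*>0$. In that case, for $c<c_*$, each surplus loading vector has a single half-sine peak covering order $\log N/\log\log N$ adjacent series. We obtain its width and height with exact constants. Consequently, an entrywise bridge penalty can select the number of factors while estimating the loadings at nearly the usual rate above $c_*$, but only at a logarithmic rate below it. With Gaussian loadings, standardizing the data can itself create the peaks.

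Key words: bridge estimation, common factors, eigenvector localization, Lifshitz tails

## 1 Introduction

Large factor models are usually estimated by principal components. Since the number of factors $r$ is unknown, selection procedures such as those of Bai and Ng (2002) extract $p>r$ components and then try to discard the last $p-r$. We call these the *surplus* components.

Caner and Han (2013, CH hereafter) discard them with a bridge penalty on the norm of each column of the loading matrix. They reject the entrywise penalty of Huang, Horowitz, and Ma (2008), arguing that cross-sectional correlation keeps a few surplus loadings from vanishing. They do not prove this, and they note how little is known about the surplus components. This raises a natural question. For errors like those in their simulations, what does a surplus loading vector look like, and when is the grouping needed?

In this paper, we answer the question for a class of separable error processes containing the main design of CH, when $N/T\to c$ and $c$ differs from a critical value $c_*$. For $c>c_*$ the surplus loadings are spread over the panel, and grouping is unnecessary. Now suppose that the errors are both cross-sectionally correlated and heteroskedastic, in the sense of Assumption 5 below. Then $c_*>0$, and for $c<c_*$ the $j^{th}$ loading vector, $r<j\le p$, satisfies

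$$\hat\lambda_{ij}=\pm\sqrt{\frac{2\kappa}{\ell}}\,\sin\Big(\frac{\pi(i-a_j)}{\ell}\Big)1\{a_j\le i\le a_j+\ell\}+o_p(\ell^{-1/2}),\qquad \ell=\frac{\log N}{2\tau\log\log N},$$

uniformly in $i$. Here $\tau$ is the tail exponent of the error scales, $\kappa$ is explicit, and $a_j$ is random. Thus the surplus loadings vanish on both sides of $c_*$. Below $c_*$, however, they vanish so slowly that the entrywise bridge keeps all $p$ columns under any polynomially small penalty. In the design of CH, neither the correlation nor the heteroskedasticity has this effect alone.

Moon and Weidner (2015) and Barigozzi and Cho (2020) study the consequences of overestimating $r$. The strongest result we know on the surplus vectors is that of Liao, Tong, Wang, and Xiu (2026). For strong factors it bounds their entries by $N^{-1/2+o(1)}$, assuming serial independence, $c\ne1$, and regular spectral edges of the noise. We show that this bound fails for stationary, short-range errors with no planted spike, identify the ratio at which it fails, and determine what replaces it. Our bound above $c_*$ also allows serial correlation and $c=1$. That part follows fairly directly from the local law of Yang (2019) and needs a vanishing third moment. The main contribution is the result below $c_*$.

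The closest transitions in random matrix theory concern diagonal disorder. Lee and Schnelli (2016) prove partial localization for deformed Wigner matrices, and Kwak, Lee, and Park (2021) treat the eigenvalues of sample covariance matrices. Both assume that the diagonal entries have a sufficiently thin upper tail. Here the thin tail is produced by the interaction of correlation and heteroskedasticity, and the eigenvector has a nontrivial profile. The formula for $\kappa$ is the familiar one for a supercritical spike (Paul, 2007; Ding and Yang, 2021). Those results place finitely many spikes above a regular edge, whereas our leading population eigenvalues merge into an irregular one.

The mechanism is the Lifshitz tail of random Schrödinger operators. See Sznitman (1998), Biskup and König (2001) for polynomial tails, Bishop and Wehr (2012) for sine-shaped ground states under Bernoulli disorder, and Germinet and Klopp (2013) for level statistics at the edge. We prove the version needed for covariance matrices directly.

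Section 2 gives the model and the results. Section 3 applies them to the design of CH, and Section 4 to standardized data. Section 5 concludes. The proofs are in the appendix.

## 2 The Model

The $T\times N$ data matrix is

$$X=F^0\Lambda^{0\prime}+e,\qquad e=R^{1/2}VK^{1/2}D, \tag{2.1}$$

where $F^0$ is $T\times r$, $\Lambda^0=(\lambda_1^0,\dots,\lambda_N^0)'$ is $N\times r$, and $D=\mathrm{diag}(\sigma_1,\dots,\sigma_N)$. The matrix $R$ governs serial correlation, and $\Sigma=DKD$ governs cross-sectional covariance.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mu_j(Y)$ for the $j^{th}$ largest eigenvalue of $Y'Y$. Put $\mu_j=\mu_j(X/\sqrt T)$. Let $\hat F$ be $\sqrt T$ times the matrix of the first $p$ eigenvectors of $XX'$, and let $\hat\Lambda=(\hat\lambda_{ij})=X'\hat F/T$. Its $j^{th}$ column $\hat\Lambda^j$ is $\sqrt{\mu_j}$ times the $j^{th}$ unit eigenvector of $X'X$.

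Fix $0<\alpha<1/2$ and put $C_{NT}^2=\min(N,T)$. The entrywise bridge estimator $\tilde\Lambda$ is a global minimizer of

$$\frac1{NT}\|X-\hat F\Lambda'\|_F^2+\frac{\gamma}{C_{NT}^2}\sum_{j=1}^p\frac1N\sum_{i=1}^N|\lambda_{ij}|^{2\alpha}, \tag{2.2}$$

and $\tilde r$ is its number of nonzero columns. The estimator of CH replaces the inner average by $(N^{-1}\sum_i\lambda_{ij}^2)^\alpha$. Since $\hat F'\hat F/T=I_p$, both are thresholding rules (compare Knight and Fu, 2000), with the same threshold

$$\Delta=\frac{1-\alpha}{1-2\alpha}\Big[\frac{(1-2\alpha)\gamma}{C_{NT}^2}\Big]^{1/(2-2\alpha)}. \tag{2.3}$$

The group estimator deletes a column of $\hat\Lambda$ when its root mean square is below $\Delta$. The entrywise estimator deletes it when its largest absolute entry is below $\Delta$.

### 2.1 Assumptions

We abbreviate "with probability approaching one" to w.p.a.1.

1. *$N/T\to c\in(0,\infty)$, and $p>r\ge0$ are fixed.*

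2. *$F^{0\prime}F^0/T\to_p\Sigma_F$ and $\Lambda^{0\prime}\Lambda^0/N\to_p\Sigma_\Lambda$, both positive definite. For a constant $M$, $N^{-1}\sum_i\|\lambda_i^0\|^4\le M$ w.p.a.1.*

3. *$V$ is independent of $(F^0,\Lambda^0,D)$. Its entries are i.i.d. from a fixed law with mean zero, variance one, third moment zero, and all moments finite.*

4. (i) *$R_{ts}=(2\pi)^{-1}\int_{-\pi}^{\pi}f(\omega)\cos((t-s)\omega)\,d\omega$, where $f\ge0$ is even and Lipschitz, and $\bar f=\max f>0$.*

   (ii) *$K=(K_{i-j})_{i,j\le N}$ for a fixed autocovariance sequence with $K_h\ge0$, $K_h=0$ for $|h|>q$, and $\sum_hK_h=1$.*

   (iii) *The $\sigma_i$ are i.i.d. from a fixed law on $[0,1]$ whose support contains $1$.*

5. *$K_1>0$. The distribution function of $U_i=1-\sigma_i^2$ is Hölder continuous on $\mathbb R$, and $\log P(U_i\le u)/\log u\to\tau\in(0,\infty)$ as $u\downarrow0$.*

Separable errors are also used by Onatski (2010). The normalizations in Assumption 4 cost nothing, because constants can be absorbed into $f$. The third moment condition is used only for $c>c_*$. Assumption 5 says that correlation and heteroskedasticity are both present, and it is used only for $c<c_*$.

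### 2.2 Theoretical Results

We have $0\preceq\Sigma\preceq I$. By the law of large numbers for finitely dependent sequences, $N^{-1}\mathrm{tr}\,\Sigma^n$ converges almost surely for every $n$. Hence the eigenvalue distribution of $\Sigma$ has a nonrandom limit $\nu$. For $x\ge1$ and $y>\bar f$, define

$$J_j(x)=\int\Big(\frac b{x-b}\Big)^j\nu(db),\qquad Q_j(y)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\frac{f(\omega)}{y-f(\omega)}\Big)^jd\omega .$$

Since $f$ is Lipschitz, $Q_1$ decreases from $\infty$ to $0$. So does $Q_2/Q_1$, because $yQ_j'=-j(Q_j+Q_{j+1})$, $Q_2^2\le Q_1Q_3$, and $Q_1\le Q_2/Q_1\le\bar f/(y-\bar f)$. The same differentiation shows that $J_2/J_1$ is decreasing.

The *critical ratio* is $c_*=0$ if $J_2(1)=\infty$. Otherwise it is

$$c_*=\frac{Q_1(y_*)}{J_1(1)},\qquad\text{where } y_* \text{ solves }\ \frac{Q_2(y_*)}{Q_1(y_*)}=\frac{J_1(1)}{J_2(1)}. \tag{2.4}$$

Let $y(x)$ solve $Q_1(y)=cJ_1(x)$, and put $\psi(x)=c\,xJ_1(x)y(x)$. This is the usual map from population to sample eigenvalues in a separable model (see Couillet and Hachem, 2014). Differentiation gives

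$$\frac{x\psi'(x)}{\psi(x)}=\frac{J_1Q_1-J_2Q_2}{J_1(Q_1+Q_2)}, \tag{2.5}$$

with $J_j$ evaluated at $x$ and $Q_j$ at $y(x)$. The monotonicity above has two consequences.

- If $c<c_*$, then $\psi'>0$ on $[1,\infty)$. In this case we put $\kappa=\psi'(1)$.
- If $c>c_*$, then $\psi'(x_1)<0$ for some $x_1>1$. When $J_2(1)=\infty$, this follows from $J_2Q_2\ge J_2Q_1^2=cJ_2\cdot J_1Q_1$.

**Theorem 1:** *Under Assumptions 1–4, if $c>c_*$, then for every $\varepsilon>0$,*

$$\max_{r<j\le p}\ \max_{i\le N}|\hat\lambda_{ij}|\le N^{-1/2+\varepsilon}\quad\text{w.p.a.1.}$$

For the other side of the threshold, let

$$\ell=\frac{\log N}{2\tau\log\log N},\qquad g(u)=\sqrt2\sin(\pi u)1\{0\le u\le1\},$$

and set $\hat\lambda_{ij}=0$ for integers $i\notin\{1,\dots,N\}$.

**Theorem 2:** *Under Assumptions 1–5, $0<c_*<\infty$. If $c<c_*$, the following hold for $r<j\le p$.*

(i) *There are random signs $\epsilon_j$ and random locations $a_j$ such that*

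$$\max_{i\in\mathbb Z}\Big|\sqrt\ell\,\hat\lambda_{ij}-\epsilon_j\sqrt\kappa\,g\Big(\frac{i-a_j}{\ell}\Big)\Big|\to_p0,$$

*and the intervals $[a_j,a_j+\ell]$ are disjoint w.p.a.1.*

(ii) *$\mu_j\to_p\psi(1)$, and for every $\varepsilon>0$, $\mu_j-\mu_{j+1}\ge N^{-\varepsilon}$ w.p.a.1.*

The peaks come from stretches of adjacent series whose error variances happen to be nearly maximal. By part (ii), the gaps between surplus eigenvalues are much wider than the order $N^{-2/3}$ associated with a regular edge.

To measure estimation error, let $\Lambda^*=[\Lambda^0F^{0\prime}\hat F^{1:r}/T\ \vdots\ 0_{N\times(p-r)}]$ be the rotated true loading matrix, where $\hat F^{1:r}$ holds the first $r$ columns of $\hat F$. Put $\mathrm{MSE}=N^{-1}\|\tilde\Lambda-\Lambda^*\|_F^2$.

**Theorem 3:** *Let Assumptions 1–4 hold. In* (i) *and* (ii), *let $\gamma$ be nonrandom with $\Delta\to0$.*

(i) *If $c>c_*$ and $\Delta\ge N^{-1/2+\varepsilon}$ for some $\varepsilon>0$, then $P(\tilde r=r)\to1$ and $\mathrm{MSE}=O_p(\Delta^2)$.*

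(ii) *Let Assumption 5 hold, $c<c_*$, and $\Delta\sqrt{\ell/(2\kappa)}\to\vartheta\in[0,\infty]$. Then $P(\tilde r=r)\to1$ if $\vartheta>1$, and $P(\tilde r=p)\to1$ if $\vartheta<1$. If $0<\vartheta<1$, each surplus column of $\tilde\Lambda$ has $(\frac2\pi\arccos\vartheta+o_p(1))\ell$ nonzero entries.*

(iii) *Let Assumption 5 hold, $c<c_*$, and $r\ge1$. There is a constant $C_0>0$ such that, w.p.a.1, every $\gamma$ that gives $\tilde r<p$ also gives $\mathrm{MSE}\ge C_0\ell^{-(2-2\alpha)}$.*

Part (iii) covers data-driven tuning. Below $c_*$, the entrywise estimator cannot delete even one column without losing every polynomial rate of convergence. For the group estimator, CH obtain consistent selection together with the rate $N^{-1}$.

### 2.3 Computation

Let $S_n$ be a random walk started at zero, with step distribution $(K_h)$, independent of i.i.d. scales $(\sigma_i)_{i\in\mathbb Z}$. Expanding $\mathrm{tr}\,\Sigma^n$ gives

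$$m_n\equiv\int b^n\,\nu(db)=E\Big[1\{S_n=0\}\prod_{l=1}^{n}\sigma_{S_l}^2\Big],\qquad J_1(1)=\sum_{n\ge1}m_n,\qquad J_2(1)=\sum_{n\ge2}(n-1)m_n .$$

Given these two sums, (2.4) is a monotone scalar equation. When $R=I$, it yields

$$c_*=1/J_2(1),\qquad \kappa=1-c/c_*.$$

In general $Q_2\ge Q_1^2$ gives $c_*\le1/J_2(1)$, so serial correlation can only lower the critical ratio.

## 3 The Simulation Design of Caner and Han

Design E1 of CH has errors proportional to $\sigma_iu_{it}$, where

$$u_{it}=\rho u_{i,t-1}+v_{it}+\beta\sum_{1\le|h|\le5}v_{i-h,t}.$$

The $v_{it}$ are independent standard normals, and the factors and loadings are i.i.d. normal. After rescaling, $\sigma_i$ is uniform on $[1/3,1]$. For $|\rho|<1$ and $\beta\ge0$, the stationary version has the law (2.1), with $f(\omega)\propto|1-\rho e^{\mathrm i\omega}|^{-2}$ and $q=10$. CH take $\alpha=1/4$ and $\gamma\propto\min(N,T)^{0.45}$, so $\Delta$ has order $N^{-11/30}$.

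**Corollary 1:** *Consider this design and tuning under Assumption 1.*

(i) *If $\beta=0$, or if the $\sigma_i$ are replaced by a constant, then $P(\tilde r=r)\to1$ for every $c$.*

(ii) *If $\beta>0$, then $0<c_*<\infty$. Moreover, $P(\tilde r=r)\to1$ for $c>c_*$, and $P(\tilde r=p)\to1$ for $c<c_*$.*

Indeed, if $\beta=0$, then $J_2(1)=E[\sigma_i^4/(1-\sigma_i^2)^2]=\infty$. If $\sigma_i\equiv1$, then $\nu$ is the law of $\sum_hK_h\cos h\omega=1-O(\omega^2)$ for uniform $\omega$, and again $J_2(1)=\infty$. In case (ii), Assumption 5 holds with $\tau=1$. The corollary now follows from Theorems 2 and 3.

## 4 Application to Standardized Data

Each series is often divided by its sample root mean square before components are extracted. This equalizes total variances, but leaves the largest error variances in the series with the smallest loadings.

**Theorem 4:** *Let Assumptions 1–4 hold with $\sigma_i\equiv1$, $K_1>0$, and $r\ge1$. Suppose that the $\lambda_i^0$ are i.i.d. normal with a nonsingular covariance matrix, and that $F^{0\prime}F^0/T-\Sigma_F=O_p(T^{-1/2})$. Put $v_0=K_0R_{11}$ and $v_i=v_0+\lambda_i^{0\prime}\Sigma_F\lambda_i^0$. Compute $c_*$, $\psi$, and $\kappa$ with $v_0/v_i$ in place of $\sigma_i^2$ and $f/v_0$ in place of $f$. Then $c_*>0$. For $c<c_*$, the principal components of the standardized data satisfy Theorem 2* (i)–(ii) *with*

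$$\ell=\frac{\log N}{r\log\log N}.$$

The raw data in this theorem have critical ratio zero, so their surplus loadings are spread out for every $c$. Standardization turns them into what look like local factors.

## 5 Conclusions

Under Assumptions 1–5, the ratio $N/T$ decides whether the surplus loadings are spread out or peaked. It thereby decides whether the bridge penalty must be grouped in order to combine consistent selection with a polynomial rate.

The results do not cover $c=c_*$ or negative cross-sectional correlations. They are also asymptotic. Since $\ell$ grows very slowly, the sine profile should not be read as an accurate approximation for panels of a few hundred series.

## Appendix

Section A proves five lemmas, and Section B proves Theorems 1–4. The letter $C$ denotes constants that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(N^{-L})$ for every $L$.

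## A Proofs of Lemmas

Lemmas 1–3 describe the top of the spectrum of $\Sigma$ under Assumptions 4 and 5. Lemmas 4 and 5 pass from population to sample quantities.

Extend vectors by zero to $\mathbb Z$, and put $(\nabla z)_i=z_{i+1}-z_i$. With $x=Dz$,

$$\mathcal E(z)\equiv z'(I-\Sigma)z=\sum_iU_iz_i^2+\sum_{h\ge1}K_h\sum_i(x_{i+h}-x_i)^2. \tag{A.1}$$

Since $K_1>0$ and $(1-\sigma_i)^2\le U_i$,

$$\sum_iU_iz_i^2+\|x-z\|^2+\|\nabla x\|^2+\|\nabla z\|^2\le C\mathcal E(z). \tag{A.2}$$

**Lemma 1:** $E[N^{-1}\mathrm{tr}(I-\Sigma)^{-3}]\le C$. Consequently $J_2(1)<\infty$ and $0<c_*<\infty$.

**Proof:** Choose $u_0>0$ with $P(U_i\ge u_0)>0$. Cut $\{1,\dots,N+1\}$ into segments, cutting after each index with $U_i\ge u_0$. On a segment of length $L$ with right endpoint $n$,

$$z_i^2\le2z_n^2+2L\sum_{i\le l<n}(\nabla z)_l^2 .$$

Either $U_n\ge u_0$ or $z_n=0$. Summing over segments and using (A.2) gives $I-\Sigma\succeq C^{-1}\mathrm{diag}(L_i^{-2})$, where $L_i$ is the length of the segment containing $i$. By monotonicity of eigenvalues, $\mathrm{tr}(I-\Sigma)^{-3}\le C\sum_iL_i^6$. The $L_i$ have uniformly geometric tails, which proves the bound. Truncating $(1-b)^{-3}$ and passing to the limit gives $\int(1-b)^{-3}\nu(db)<\infty$. ■

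Put $d=\sum_{h\ge1}h^2K_h$ and $\mathcal E_0=\pi^2d/\ell^2$. Call $i\in\{1,\dots,N\}$ *high* if $U_i\le\ell^{-2}\log\ell$. Call a sequence of vectors $z$ a *peak* if $\max_{i\in\mathbb Z}|\sqrt\ell z_i\mp g((i-a)/\ell)|\to0$ for some sequence of signs and locations $a$.

**Lemma 2:** Fix $m>0$. Consider any nonrandom sequence of scales and of unit vectors $z$ whose supports contain at most $(m+o(1))\ell$ high indices. Then $\liminf\mathcal E(z)/\mathcal E_0\ge m^{-2}$. If $m=1$ and $\mathcal E(z)/\mathcal E_0\to1$, then $z$ is a peak.

**Proof:** We may assume $\mathcal E(z)=O(\ell^{-2})$. Define the local average

$$\bar x_i=d^{-1}\sum_{h\ge1}hK_h(x_i+\dots+x_{i+h-1}).$$

Then $(\nabla\bar x)_i=d^{-1}\sum_{h\ge1}hK_h(x_{i+h}-x_i)$, so $d\|\nabla\bar x\|^2\le\mathcal E(z)$ by the Cauchy–Schwarz inequality. By (A.2), $\|\bar x-z\|=O(1/\ell)$.

Let $v$ be the piecewise linear function with $v(i/\ell)=\sqrt\ell\,\bar x_i$. Then $\int(v')^2\le\pi^2\mathcal E(z)/\mathcal E_0$, and $v$ is within $O(1/\ell)$ in $L^2$ of the step function $\sqrt\ell z_{\lfloor\ell u\rfloor}$. In particular $\int v^2\to1$. Let $H$ be the union of the cells $[i/\ell,(i+1)/\ell)$ over the high indices in the support of $z$. Its measure is at most $m+o(1)$. By (A.1), $\int_{H^c}v^2=O(1/\log\ell)$.

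Put $\delta=(\log\ell)^{-1/4}$ and $\tilde v=\mathrm{sign}(v)(|v|-\delta)_+$. Then $|\tilde v'|\le|v'|$, and

$$|\{\tilde v\ne0\}|\le|H|+\delta^{-2}\int_{H^c}v^2\le m+o(1),\qquad \int(v-\tilde v)^2\le\delta^2|H|+\int_{H^c}v^2\to0.$$

On each component of $\{\tilde v\ne0\}$, of length $L$, Wirtinger's inequality gives $\int(\tilde v')^2\ge\pi^2L^{-2}\int\tilde v^2$. This proves the first claim.

In the second case, the longest component must have length tending to one. The others then have total length $o(1)$, and so carry mass $o(1)$. The sine coefficients of $\tilde v$ on the longest component satisfy $\sum_n\beta_n^2\to1$ and $\sum_nn^2\beta_n^2\le1+o(1)$. Hence $\beta_1^2\to1$, and $v\mp g(\cdot-a/\ell)\to0$ in $L^2$. The inequality $\|\varphi\|_\infty^2\le2\|\varphi\|_2\|\varphi'\|_2$ makes the convergence uniform. Finally, $\sqrt\ell\|\bar x-z\|_\infty\to0$. ■

**Lemma 3:** Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma$, with unit eigenvectors $\phi_k$. Fix $n$.

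(i) $(1-s_k)/\mathcal E_0\to_p1$ for $k\le n+1$. For every $\varepsilon>0$, $\min_{k\le n}(s_k-s_{k+1})\ge N^{-\varepsilon}$ w.p.a.1.

(ii) For $k\le n+1$, the $\phi_k$ are peaks in probability. W.p.a.1 their intervals $[a,a+\ell]$ are disjoint and $\|\phi_k\|_1\le2\ell^2$.

(iii) $N^{-1}\sum_{j>n}(s_{n+1}+\frac12N^{-1/20}-s_j)^{-3}=O_p(1)$.

**Proof:** Fix $\varepsilon\in(0,1/10)$, and note that $2\tau\ell\log\ell\sim\log N$.

*Step 1: trial vectors.* Let $L=\lfloor(1-\varepsilon)\ell\rfloor$. A block of $L$ consecutive indices has all $U_i\le\ell^{-2}/\log\ell$ with probability $N^{-1+\varepsilon+o(1)}$. We can place $N^{1-o(1)}$ blocks at mutual distances greater than $q$. By independence, at least $n+1$ of them have this property w.p.a.1.

On each such block take $x=Dz$ equal to $(\sin(\pi i/(L+1)))_{i\le L}$, and zero elsewhere. The last term of (A.1) is at most $d\|\nabla x\|^2\le d\pi^2(L+1)^{-2}\|z\|^2$. These vectors are orthogonal and $\Sigma$-orthogonal. Since $\varepsilon$ is arbitrary,

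$$1-s_{n+1}\le(1+o_p(1))\mathcal E_0. \tag{A.3}$$

*Step 2: islands.* Let $w=\lceil\ell\log\ell\rceil$ and $W=\lceil\ell^4\rceil$. An index is high with probability $\ell^{-2\tau+o(1)}$. Thus, for fixed $m>0$, an interval of at most $4w$ integers contains $m\ell$ or more high indices with probability at most

$$\big(C\log\ell\cdot\ell^{-2\tau+o(1)}\big)^{m\ell}=N^{-m+o(1)}.$$

A *window* is an interval of $w$ integers. It is *rich* if it contains at least $(1-\varepsilon)\ell$ high indices. First moment bounds show that, w.p.a.1:

(a) there are at most $N^{2\varepsilon}$ rich windows;

(b) no two disjoint rich windows lie within distance $4W$;

(c) every interval of $4w$ integers contains at most $(1+o(1))\ell$ high indices, for a nonrandom $o(1)$.

We work on this event. By (b), the union $S$ of the rich windows consists of intervals of fewer than $2w$ integers, more than $4W$ apart. We call them *cores*. An *island* is the set of indices in $\{1,\dots,N\}$ within distance $W$ of a core.

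*Step 3: the spectrum of an island.* If $\sum_l\chi_l^2=1$, then

$$\sum_l\mathcal E(\chi_lz)-\mathcal E(z)=\frac12\sum_{i,j}\Sigma_{ij}z_iz_j\sum_l(\chi_l(i)-\chi_l(j))^2. \tag{A.4}$$

Suppose the $\chi_l$ are $O(1/w)$-Lipschitz and at most two are nonzero at any point. Then the right side is $O(w^{-2})\|z\|^2=o(\mathcal E_0)\|z\|^2$.

First take $\chi_l(i)=\cos(\pi(i-lw/2)/w)1\{|i-lw/2|<w/2\}$, each supported in a window. Lemma 2 holds for every sequence, and hence uniformly. With (c), it gives

$$\mathcal E(z)\ge(1-o(1))\mathcal E_0\|z\|^2\quad\text{for all }z. \tag{A.5}$$

Together with (A.3), this proves the first part of (i). If $z$ vanishes on $S$, only windows that are not rich contribute. Since $(1-\varepsilon)^{-2}>1+2\varepsilon$, for large $N$,

$$\mathcal E(z)\ge(1+2\varepsilon)\mathcal E_0\|z\|^2\quad\text{whenever }z=0\text{ on }S. \tag{A.6}$$

Now let $z$ be a unit vector supported in one island, with $\mathcal E(z)\le(1+o(1))\mathcal E_0$. Apply (A.4) with two functions, where $\chi_1=1$ on the core and $\chi_1=0$ at distance $w$ or more from it. By (A.5) and (A.6), $\|\chi_2z\|\to0$ and $\mathcal E(\chi_1z)/\mathcal E_0\to1$. By (c) and Lemma 2, $\chi_1z$ is a peak. By (A.2), $\ell\|\chi_2z\|_\infty^2\le2\ell\|\chi_2z\|\|\nabla(\chi_2z)\|\to0$. Hence $z$ is a peak, located within $O(w)$ of the core.

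Let $\Sigma[\mathcal I]$ be the submatrix for an island $\mathcal I$. There is a constant $\eta\in(0,\varepsilon)$ such that, for large $N$,

$$\text{the second eigenvalue of every }\Sigma[\mathcal I]\text{ is at most }1-(1+\eta)\mathcal E_0. \tag{A.7}$$

Otherwise, along some sequence of configurations satisfying (a)–(c), there would be two-dimensional spaces all of whose unit vectors are peaks. But the function $z\mapsto\max_iz_i+\min_iz_i$ is odd and continuous, so it vanishes at some unit vector of each such space. Those vectors cannot form a peak.

*Step 4: separation.* We use an argument of the type of Wegner (1981). Condition on the set of high indices. The islands are then fixed and the $U_i$ remain independent. Each $U_i$ falls in an interval of length $t$ with conditional probability at most $\ell^Ct^\theta$, where $\theta$ is the Hölder exponent.

Let $(t_{\mathcal I},\varphi_{\mathcal I})$ be a top eigenpair of $\Sigma[\mathcal I]$. The number $t_{\mathcal I}$ is also the top eigenvalue of $K[\mathcal I]^{1/2}D[\mathcal I]^2K[\mathcal I]^{1/2}$. It is therefore convex and nondecreasing in each $\sigma_i^2$, with subgradient $t_{\mathcal I}\varphi_{\mathcal I}(i)^2/\sigma_i^2$. If $t_{\mathcal I}\ge1/2$, the right derivative is at least $1/(2|\mathcal I|)$ for some $i\in\mathcal I$.

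Fix $i$ and the other scales. The values of $\sigma_i^2$ at which this derivative bound holds and $|t_{\mathcal I}-t|\le\delta$ form a set of diameter at most $4|\mathcal I|\delta$. Summing over $i$ gives, conditionally,

$$\sup_tP(t_{\mathcal I}\ge1/2,\ |t_{\mathcal I}-t|\le\delta)\le\ell^C\delta^\theta .$$

Different islands are conditionally independent, and there are at most $N^{4\varepsilon}$ pairs. With $\delta=N^{-5\varepsilon/\theta}$, the values $t_{\mathcal I}\ge1/2$ are therefore pairwise more than $\delta$ apart w.p.a.1.

*Step 5: one island for each eigenvector.* Let $(s,\phi)$ be one of the first $n+1$ eigenpairs of $\Sigma$. By (A.3), $1-s\le(1+\eta/2)\mathcal E_0$ w.p.a.1. Write $O$ for the complement of $S$. By (A.6), $\|\Sigma_{OO}\|/s\le1-\varepsilon\mathcal E_0$, so

$$\phi_O=\sum_{l\ge0}s^{-l-1}\Sigma_{OO}^l\Sigma_{OS}\phi_S .$$

The $l^{th}$ term is supported within distance $(l+1)q$ of $S$. The part of $\phi$ outside the islands thus has norm at most $\varrho_N=C\ell^2\exp(-\ell^2/C)$, which is smaller than every power of $N$. It follows that $\|(\Sigma[\mathcal I]-s)\phi|_{\mathcal I}\|\le\varrho_N$ for every island.

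Some island has $\|\phi|_{\mathcal I}\|\ge1/N$, so $\Sigma[\mathcal I]$ has an eigenvalue within $N\varrho_N$ of $s$. By (A.7) this eigenvalue is $t_{\mathcal I}$. By (A.7) and Step 4, every other eigenvalue of every island is at least $\delta/2$ from $s$. Hence $\|\phi\mp\varphi_{\mathcal I}\|\le N^{-10}$.

Orthogonal eigenvectors must therefore belong to different islands, and $s_k-s_{k+1}\ge\delta/2$ for $k\le n$. Since $\varepsilon$ is arbitrary, (i) follows. Part (ii) follows from Step 3 and $|\mathcal I|\le2W+2w$.

*Step 6: the remaining eigenvalues.* By (A.6), at most $|S|\le wN^{2\varepsilon}$ eigenvalues exceed $1-(1+2\varepsilon)\mathcal E_0$. They contribute $O(wN^{2\varepsilon-1+3/20})=o(1)$ to the average in (iii). For the others, (A.3) gives $s_{n+1}-s_j\ge\frac{\varepsilon}{1+2\varepsilon}(1-s_j)$ w.p.a.1, and Lemma 1 applies. ■

For the next two lemmas, let $Y=T^{-1/2}C_1VC_2$, where $C_1$ and $C_2$ are nonrandom square matrices and $V$ satisfies Assumption 3. Put $A=C_1C_1'$ and $B=C_2'C_2$. Let $b_1\ge b_2\ge\cdots$ be the eigenvalues of $B$, with unit eigenvectors $\xi_j$. Fix $n$ and assume the following.

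(G1) $N/T\to c<c_*$ and $\|A\|\le\bar f$. The eigenvalue distributions of $A$ and $B$ converge to the law of $f(\omega)$, $\omega$ uniform, and to $\nu$.

(G2) $b_1\to1$, $b_{n+1}\to1$, and $\min_{k\le n}(b_k-b_{k+1})\ge N^{-o(1)}$.

(G3) $N^{-1}\sum_{j>n}(x_0-b_j)^{-3}=O(1)$, where $x_0=b_{n+1}+N^{-1/20}$.

For $x\ge x_0$ and $y>\|A\|$, define

$$J^N(x)=\frac1T\sum_{j>n}\frac{b_j}{x-b_j},\qquad Q^N(y)=\frac1T\mathrm{tr}\,A(y-A)^{-1}.$$

Let $y_N(x)$ solve $Q^N(y)=J^N(x)$, and put $\psi_N(x)=xJ^N(x)y_N(x)$.

By (G3), $J^N$ and its first two derivatives are bounded on $[x_0,C]$. The same condition makes the summands of $J^N$ and of its first derivative uniformly integrable. Hence, if $x_N\in[x_0,C]$ and $x_N\to x$, their values at $x_N$ converge to $cJ_1(x)$ and $cJ_1'(x)$. Also, $Q^N$ and its derivatives converge to $Q_1$ and its derivatives locally uniformly on $(\bar f,\infty)$. Thus $y_N$ stays in a compact subset of that interval. Since $\psi'>0$ on $[1,\infty)$, for each fixed $C$ and large $N$ we have

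$$\psi_N'\asymp1\ \text{ and }\ \psi_N''=O(1)\ \text{ on }[x_0,C],\qquad \psi_N(b_k)\to\psi(1),\quad\psi_N'(b_k)\to\kappa\quad(k\le n). \tag{A.8}$$

**Lemma 4:** Under (G1)–(G3), $|\mu_k(Y)-\psi_N(b_k)|\le N^{-1/8}$ w.o.p. for $k\le n$.

**Proof:** Suppose first that $V$ is Gaussian. After rotations, $A=\mathrm{diag}(A_t)$, $B=\mathrm{diag}(b_j)$, and the $Y_{tj}$ are independent $N(0,A_tb_j/T)$. Let $Y_{[k]}$ consist of columns $k,\dots,N$, and let $B_{[k]}$ be the corresponding block of $B$.

*Upper bound.* We use a comparison in the manner of Gordon (1985). Let $u=A^{1/2}u_0$ and $v=B_{[k]}^{1/2}v_0$, with $u_0$ and $v_0$ ranging over unit vectors. For independent standard Gaussian $Z,\zeta,\tilde\zeta$, compare $u'Zv$ with $\|u\|\zeta'v+\|v\|\tilde\zeta'u$. Between $(u,v)$ and $(\bar u,\bar v)$, the increment variance of the second process exceeds that of the first by

$$(\|u\|\|v\|-\|\bar u\|\|\bar v\|)^2+2(\|u\|\|\bar u\|-u'\bar u)(\|v\|\|\bar v\|-v'\bar v)\ge0.$$

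By the Sudakov–Fernique inequality, the second process has the larger expected supremum.

For $x>b_k$ and $y>\|A\|$, put

$$J^*=\frac1T\sum_{j\ge k}\frac{b_j\zeta_j^2}{x-b_j},\qquad Q^*=\frac1T\sum_t\frac{A_t\tilde\zeta_t^2}{y-A_t}.$$

By the Cauchy–Schwarz inequality, $T^{-1/2}$ times the second process is at most

$$\|u\|\sqrt{J^*(x-\|v\|^2)}+\|v\|\sqrt{Q^*(y-\|u\|^2)}\le\sqrt{xy\max(J^*,Q^*)}.$$

Take $x=b_k+N^{-1/5}$ if $k\le n$, and $x=x_0$ if $k=n+1$. Take $y=y_N(x)$. By (G3), both $J^*$ and $Q^*$ are within $O(N^{-1/2})$ of $J^N(x)$ in mean. Gaussian concentration and (A.8) give, w.o.p.,

$$\|Y_{[k]}\|^2\le\psi_N(\max(b_k,x_0))+CN^{-1/5},\qquad k\le n+1. \tag{A.9}$$

The upper bound follows from $\mu_k(Y)\le\|Y_{[k]}\|^2$.

*Lower bound.* Fix $k\le n$, and write $Y=[Y_1\ Y_0]$ with $Y_0=Y_{[k+1]}$. Put $\mu=\psi_N(b_k)-N^{-1/5}$. By (A.8), (A.9), and (G2), $\mu-\|Y_0\|^2\ge N^{-o(1)}$ w.o.p. Define $G=(\mu-Y_0Y_0')^{-1}$, $\tilde G=(\mu-Y_0'Y_0)^{-1}$, and positive random numbers $x,y$ by

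$$\frac1x=\frac1T\mathrm{tr}\,AG,\qquad\frac1y=\frac1T\sum_{j>k}b_j\tilde G_{jj}.$$

Let $Y^j$ be the $j^{th}$ column, and let $G^{(j)}$ be $G$ computed without it. The Schur complement formula reads $\mu\tilde G_{jj}(1-Y^{j\prime}G^{(j)}Y^j)=1$. All these resolvents have norm at most $N^{o(1)}$, and $G-G^{(j)}$ has rank at most one. Concentration of Gaussian quadratic forms, applied to columns and then to rows, gives w.o.p.

$$\mu\tilde G_{jj}(1-b_j/x)=1+O(N^{-2/5}),\qquad \mu G_{tt}(1-A_t/y)=1+O(N^{-2/5}) \tag{A.10}$$

for all $j>k$ and all $t$. In particular, $x>b_{k+1}$ and $y>\|A\|$. Also $x\le\mu T/\mathrm{tr}A=O(1)$.

Suppose that $x\ge b_k-N^{-1/4}$. Substitute (A.10) into the definitions of $x$ and $y$. The terms with $k<j\le n$ are at most $N^{-1+o(1)}$, so

$$\mu=(1+O(N^{-2/5}))\,xyJ^N(x),\qquad \mu=(1+O(N^{-2/5}))\,xyQ^N(y).$$

Since $|d\log Q^N/d\log y|\ge1$, we get $y=(1+O(N^{-2/5}))y_N(x)$. Thus $\mu=\psi_N(x)+O(N^{-2/5})\ge\psi_N(b_k)-CN^{-1/4}$, contrary to the definition of $\mu$.

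Hence $x<b_k-N^{-1/4}$. As $Y_1$ is independent of $G$, w.o.p.

$$Y_1'GY_1=\mathrm{diag}(b_1,\dots,b_k)/x+O(N^{-2/5})\succ I_k .$$

So $G^{1/2}(\mu-YY')G^{1/2}=I-G^{1/2}Y_1Y_1'G^{1/2}$ has $k$ negative eigenvalues, and $\mu_k(Y)>\mu$. This proves the Gaussian case, with error $O(N^{-1/5})$.

*General entries.* We use the spectrum universality theorem of Brailovskaya and van Handel (2024, Section 2.2.1). Let $H$ be a sum of independent, centered, symmetric $m\times m$ matrices, each of norm at most $L$. Put $v_1^2=\|EH^2\|$ and $v_2^2=\sup_{\|u\|=\|v\|=1}E(u'Hv)^2$. With probability at least $1-me^{-t}$, the spectra of $H$ and of a centered Gaussian matrix with the same covariance are within Hausdorff distance

$$C(v_2t^{1/2}+L^{1/3}v_1^{2/3}t^{2/3}+Lt).$$

Truncate the entries of $V$ at $N^{1/100}$, then center and rescale them. This changes $Y$ by $O(1/N)$ w.o.p. Let $\Pi_k$ project on the span of $\{\xi_j:j\ge k\}$. For the symmetric dilations of $Y$ and $Y\Pi_k$, we have $v_1=O(1)$, $v_2=O(N^{-1/2})$, and $L=O(N^{-49/100})$. With $t=\log^2N$, the distance is $O(N^{-1/7})$.

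The upper bound follows from $\mu_k(Y)\le\|Y\Pi_k\|^2$ and (A.9). For the lower bound, $Y'Y$ has an eigenvalue within $O(N^{-1/7})$ of each of $\psi_N(b_1),\dots,\psi_N(b_k)$. These eigenvalues are distinct by (G2) and (A.8). ■

The next proof obtains eigenvectors from eigenvalues by convexity. Bandeira, Cipolloni, Schröder, and van Handel (2024) use this device for the top eigenvector.

**Lemma 5:** Let $u_k$ be the $k^{th}$ unit eigenvector of $Y'Y$. Under (G1)–(G3), for $k\le n$ and a suitable sign of $u_k$,

$$\Big\|\sqrt{\mu_k(Y)}\,u_k-\sqrt{b_k\psi_N'(b_k)}\,\xi_k\Big\|_\infty=O(N^{-1/17})\quad\text{w.o.p.}$$

**Proof:** For a nonrandom unit vector $v$ and $|t|\le N^{-1/16}$, put $Y_t=Y(I+tvv')^{1/2}$. The corresponding population eigenvalues $b_j(t)$ are those of $B+tB^{1/2}vv'B^{1/2}$. They all move in the same direction, so $\sum_j|b_j(t)-b_j|=O(|t|)$. Since $|t|=o(N^{-1/20})$, conditions (G1)–(G3) still hold. Near $b_1,\dots,b_n$, the function $\psi_N$ changes by at most $N^{-1+o(1)}$. By (G2) and second order perturbation theory,

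$$b_j(t)=b_j+tb_j(v'\xi_j)^2+O(t^2N^{o(1)}),\qquad j\le n.$$

Because $Y_tY_t'=YY'+tYvv'Y'$, the function $t\mapsto\sum_{j\le k}\mu_j(Y_t)$ is convex. It has the subgradient $\sum_{j\le k}\mu_j(Y)(v'u_j)^2$ at zero. This subgradient lies between the difference quotients at $t=\pm N^{-1/16}$. By Lemma 4 and (A.8), both quotients equal $\sum_{j\le k}b_j\psi_N'(b_j)(v'\xi_j)^2+O(N^{-1/17})$. Subtracting the same statement for $k-1$ gives

$$\mu_k(Y)(v'u_k)^2=b_k\psi_N'(b_k)(v'\xi_k)^2+O(N^{-1/17})\quad\text{w.o.p.}$$

The bounds are uniform in $v$. They therefore hold simultaneously for $v=\xi_k$ and, by homogeneity, for $v=\xi_k\pm\iota_i$, where $\iota_1,\dots,\iota_N$ are the coordinate vectors. Polarization gives

$$\mu_k(Y)(\xi_k'u_k)u_k(i)=b_k\psi_N'(b_k)\xi_k(i)+O(N^{-1/17}).$$

Choose the sign so that $\xi_k'u_k\ge0$. Dividing by $\sqrt{\mu_k(Y)}\,\xi_k'u_k=\sqrt{b_k\psi_N'(b_k)}+O(N^{-1/17})$, which tends to $\sqrt\kappa>0$, completes the proof. ■

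## B Proofs of Theorems

Put $\bar e=e/\sqrt T$ and $\Gamma=F^0\Lambda^{0\prime}/\sqrt T$. Assumptions 1–4 give $\|\bar e\|=O_p(1)$, and the $r$ nonzero singular values of $\Gamma$ have exact order $\sqrt N$ w.p.a.1.

**Proof of Theorem 1:** Condition on $(F^0,\Lambda^0,D)$. We first state the results of Yang (2019) that we need. They apply after the orthogonal change of coordinates given by the polar decomposition of $K^{1/2}D$.

The equations

$$z=\frac{xy}T\mathrm{tr}\,\Sigma(x-\Sigma)^{-1}=\frac{xy}T\mathrm{tr}\,R(y-R)^{-1} \tag{B.1}$$

have a solution for which $-1/x(z)$ and $-1/y(z)$ are Stieltjes transforms of finite measures with a common right edge $z_+\asymp1$. Moreover, $x(z_+)>\|\Sigma\|$ and $y(z_+)>\|R\|$ (Section 2.2 there). Define

$$\mathcal G(z)=\left(\sqrt z-\begin{pmatrix}0&\bar e\\ \bar e'&0\end{pmatrix}\right)^{-1},\qquad \Pi(z)=\frac1{\sqrt z}\begin{pmatrix}(I-R/y)^{-1}&0\\0&(I-\Sigma/x)^{-1}\end{pmatrix}.$$

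The edge is *regular* if $\|\Sigma\|/x(z_+)$ and $\|R\|/y(z_+)$ stay bounded away from one. Under regularity and Assumption 3, Lemma 2.6 and Theorems 3.6 and 3.8 there imply the following.

- $\|\Pi(z)-\Pi(z_+)\|=O(|z-z_+|^{1/2})$ near $z_+$.
- For nonrandom unit vectors $u,v$, $u'(\mathcal G(z)-\Pi(z))v=o(1)$ w.o.p., uniformly for $\mathrm{Re}\,z$ in a fixed neighborhood of $z_+$ and $\mathrm{Im}\,z=N^{-1+\varepsilon}$.
- $\mu_k(\bar e)-z_+\to_p0$ for every fixed $k$.

We now check regularity. Let $\bar\psi_N$ be $\psi$ computed from $N/T$ and the eigenvalue distributions of $\Sigma$ and $R$. On $(z_+,\infty)$, $x(z)$ increases continuously to infinity, and $\bar\psi_N(x(z))=z$ by (B.1). So $\bar\psi_N$ is increasing on $(x(z_+),\infty)$. Since $c>c_*$, there is $x_1>1$ with $\bar\psi_N'(x_1)\to\psi'(x_1)<0$. Hence $x(z_+)\ge x_1$ eventually. By (B.1), $T^{-1}\mathrm{tr}\,R(y(z_+)-R)^{-1}$ is then bounded. As $Q_1(y)\to\infty$ when $y\downarrow\bar f$, we get $\liminf y(z_+)>\bar f$. The edge is therefore regular.

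For $r<j\le p$, Weyl's inequalities give $\mu_{j+r}(\bar e)\le\mu_j\le\mu_{j-r}(\bar e)$, so $\mu_j-z_+\to_p0$. Take $z=\mu_j+\mathrm iN^{-1+\varepsilon}$, with $\varepsilon<1$. Write the symmetric dilation of $\Gamma$ as $\mathcal U\mathcal D\mathcal U'$, where $\mathcal U$ has $2r$ orthonormal columns and $\|\mathcal D^{-1}\|\to_p0$. The resolvent for the data is

$$\mathcal G_X=\mathcal G+\mathcal G\mathcal U(\mathcal D^{-1}-\mathcal U'\mathcal G\mathcal U)^{-1}\mathcal U'\mathcal G .$$

The matrix $\Pi(z_+)$ is bounded and satisfies $\Pi(z_+)\succeq z_+^{-1/2}I$. Since $\mathcal U'\mathcal G\mathcal U=\mathcal U'\Pi(z_+)\mathcal U+o_p(1)$, the inverse above is bounded. By a union bound, all diagonal entries of $\mathcal G_X$ are bounded by a constant w.p.a.1. The lower right block of $\mathcal G_X$ is $\sqrt z(z-X'X/T)^{-1}$. Hence, for all $i$,

$$\hat\lambda_{ij}^2\le\mu_j\,\mathrm{Im}\,z\cdot\big|\mathrm{Im}\,[(z-X'X/T)^{-1}]_{ii}\big|\le CN^{-1+\varepsilon}.\qquad■$$

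**Proof of Theorem 2:** Lemma 1 gives $0<c_*<\infty$. Let $M_F$ and $M_\Lambda$ project on the orthogonal complements of the columns of $F^0$ and $\Lambda^0$. Let $\hat M_F$ and $\hat M_\Lambda$ do the same for the first $r$ left and right singular vectors of $X$.

By the $\sin\Theta$ theorem, $\|\hat M_F-M_F\|+\|\hat M_\Lambda-M_\Lambda\|=O_p(N^{-1/2})$. Therefore $\hat M_F\Gamma\hat M_\Lambda=(\hat M_F-M_F)\Gamma(\hat M_\Lambda-M_\Lambda)$ has norm $O_p(N^{-1/2})$, and

$$\|T^{-1/2}\hat M_FX\hat M_\Lambda-Y\|=O_p(N^{-1/2}),\qquad Y=M_F\bar eM_\Lambda. \tag{B.2}$$

The leading principal components of $\hat M_FX\hat M_\Lambda$ are the surplus components of $X$. The matrix $Y$ has the form used in Lemmas 4 and 5, with $A=M_FRM_F$ and $B=M_\Lambda\Sigma M_\Lambda$.

Take $n=p-r+1$. Condition (G1) follows from Szegő's theorem, because the projections are finite rank changes. Assumption 2 gives $\max_i\|\lambda_i^0\|=O_p(N^{1/4})$. Thus, by Lemma 3(ii), for $k\le n+1$,

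$$\|(I-M_\Lambda)\phi_k\|\le\|(\Lambda^{0\prime}\Lambda^0)^{-1/2}\|\max_i\|\lambda_i^0\|\,\|\phi_k\|_1=O_p(N^{-1/4}\ell^2).$$

So $\|(B-s_k)\phi_k\|\le N^{-1/5}$ w.p.a.1, and $B$ has an eigenvalue within $N^{-1/5}$ of each $s_k$. These eigenvalues are distinct by Lemma 3(i). Since $b_j\le s_j$ for all $j$, w.p.a.1

$$s_k-N^{-1/5}\le b_k\le s_k\quad(k\le n+1),\qquad \|\xi_k\mp\phi_k\|\le N^{-1/6}\quad(k\le n). \tag{B.3}$$

Lemma 3(i) and (iii) now give (G2) and (G3). More precisely, (G1)–(G3) hold with nonrandom bounds and rates on events that are determined by $(F^0,\Lambda^0,D)$ and have probability as close to one as desired. We apply Lemmas 4 and 5 conditionally on these variables.

Lemma 4, (A.8), and (B.2) prove part (ii). They also show that the first $n$ eigenvalues of $Y'Y$ are $N^{-o(1)}$ apart. By (B.2) and the $\sin\Theta$ theorem, $\|\hat\Lambda^{r+k}\mp\sqrt{\mu_k(Y)}\,u_k\|\le N^{-1/3}$ w.p.a.1 for $k\le p-r$. Lemma 5 and (B.3) then give

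$$\Big\|\hat\Lambda^{r+k}\mp\sqrt{b_k\psi_N'(b_k)}\,\phi_k\Big\|_\infty=O_p(N^{-1/17}).$$

Since $b_k\psi_N'(b_k)\to_p\kappa$, part (i) follows from Lemma 3(ii). ■

**Proof of Theorem 3:** Put $\bar\gamma=\gamma/C_{NT}^2$. The first term of (2.2) is a constant plus $N^{-1}\|\Lambda-\hat\Lambda\|_F^2$. So $\tilde\lambda_{ij}$ minimizes $(\lambda-\hat\lambda_{ij})^2+\bar\gamma|\lambda|^{2\alpha}$. Zero is a minimizer exactly when

$$2|\hat\lambda_{ij}|\le\min_{\lambda>0}(\lambda+\bar\gamma\lambda^{2\alpha-1})=2\Delta,$$

and it is the only minimizer when the inequality is strict. A nonzero minimizer satisfies $|\tilde\lambda_{ij}|\le|\hat\lambda_{ij}|$ and

$$|\hat\lambda_{ij}-\tilde\lambda_{ij}|=\alpha\bar\gamma|\tilde\lambda_{ij}|^{2\alpha-1}. \tag{B.4}$$

Comparing its objective value with the value at zero gives $|\tilde\lambda_{ij}|^{2-2\alpha}\ge(1-2\alpha)\bar\gamma$. Thus $|\hat\lambda_{ij}-\tilde\lambda_{ij}|\le\Delta$ in all cases.

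The first $r$ columns of $\hat\Lambda-\Lambda^*$ form the matrix $e'\hat F^{1:r}/T$, and the others have squared norms $\mu_j\le\|\bar e\|^2$. Hence

$$\|\hat\Lambda-\Lambda^*\|_F=O_p(1). \tag{B.5}$$

For $j\le r$, $\max_i|\hat\lambda_{ij}|\ge\sqrt{\mu_j/N}$ is bounded away from zero w.p.a.1. These columns survive whenever $\Delta\to0$. Part (i) now follows from Theorem 1.

By Theorem 2, $\sqrt\ell\max_i|\hat\lambda_{ij}|\to_p\sqrt{2\kappa}$ for $j>r$ when $c<c_*$. The set $\{u\in[0,1]:\sin\pi u>\vartheta\}$ has length $\frac2\pi\arccos\vartheta$. Together with the uniform convergence in Theorem 2(i), this proves (ii).

For (iii), w.p.a.1 every column of $\hat\Lambda$ has an entry exceeding $\sqrt{\kappa/\ell}$ in absolute value. On this event, $\tilde r<p$ forces $\Delta\ge\sqrt{\kappa/\ell}$, so $\bar\gamma\ge C^{-1}\ell^{-(1-\alpha)}$.

W.p.a.1, the first column of $\Lambda^*$ has mean square bounded below and mean fourth power bounded above. The Paley–Zygmund and Markov inequalities, with (B.5), show that at least $N/C$ indices satisfy $1/C\le|\hat\lambda_{i1}|\le C$. For each of them, either $\tilde\lambda_{i1}=0$ or (B.4) holds. In both cases $|\hat\lambda_{i1}-\tilde\lambda_{i1}|\ge C^{-1}\min(1,\bar\gamma)$. These events do not depend on $\gamma$, and (B.5) completes the proof. ■

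**Proof of Theorem 4:** Divide the $i^{th}$ series by $\sqrt{v_i}$. The resulting panel has the form (2.1), with symbol $f/v_0$ and squared scales $v_0/v_i$. Its loadings $\lambda_i^0/\sqrt{v_i}$ are i.i.d. and bounded, with a positive definite second moment matrix. So Assumptions 1–4 hold.

Here $U_i=\lambda_i^{0\prime}\Sigma_F\lambda_i^0/v_i$. The normal density is bounded and is positive at the origin, so $P(U_i\le u)\asymp u^{r/2}$. Because of the Gaussian tails, the density of $U_i$ is $O(u^{-1/2})$ on all of $(0,1)$. Hence Assumption 5 holds with $\tau=r/2$.

Let $\hat v_i=T^{-1}\sum_tX_{ti}^2$, and let $e_i$ be the $i^{th}$ column of $e$. Then

$$\hat v_i-v_i=\lambda_i^{0\prime}\Big(\frac{F^{0\prime}F^0}T-\Sigma_F\Big)\lambda_i^0+\frac{2\lambda_i^{0\prime}F^{0\prime}e_i}{T}+\Big(\frac{e_i'e_i}T-v_0\Big).$$

The vector $e_i$ is $R^{1/2}$ times a vector of i.i.d. centered entries with variance $K_0$ and uniformly bounded moments. Moment inequalities for linear and quadratic forms, with a union bound, give $\max_i|\hat v_i/v_i-1|=O_p(N^{-2/5})$.

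Replacing $v_i$ by $\hat v_i$ therefore changes the normalized error matrix and the projection $M_\Lambda$ by $O_p(N^{-2/5})$ in norm. The derivation of (B.2) used only norm bounds. So (B.2) holds for the standardized data, with error $O_p(N^{-2/5})$ and with $Y$ defined from the $v_i$. This error is small enough for the rest of the proof of Theorem 2, which applies unchanged. ■
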